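# MODEL-FREE, PARTITION-BASED CONFIDENCE INTERVALS OF OPTIMAL LENGTH FOR SOBOL' INDICES FROM EXISTING DATASETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how accurately an existing dataset can certify a Sobol' index when nothing is known about the computational model except a bound on its output. We construct a partition-based confidence interval, with a data-driven number of bins, that is valid for every bounded model and every sample size. Its length tends to zero for every such model. If the model has Hölder smoothness $s$, the length is of order $n^{-\kappa(s)}$ for an explicit exponent $\kappa(s)$, without knowledge of $s$ and without logarithmic loss. We prove a matching lower bound for every smoothness, dimension, and group of inputs. For a first-order index of a Lipschitz model with $p$ inputs, the optimal length is $n^{-4/p}+n^{-1/2-1/p}$. Thus the root-$n$ accuracy of known estimators can be certified from the data exactly when $p\le 8$.

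## 1 INTRODUCTION

Global sensitivity analysis (GSA) attributes the variability of a model's output to its inputs, most often through Sobol' indices (Sobol' 2001). Decisions based on these indices require error bounds. Fixing an input, for instance, is justified only when its influence is known to be small.

When the experiment can be designed, the pick-freeze scheme supplies such bounds (Janon et al. 2014). It expresses an index through ordinary expectations, so Hoeffding's inequality gives an interval of length $\mathscr O(n^{-1/2})$ for any bounded model, however irregular. The scheme needs pairs of runs that share some input values exactly, and an existing random sample contains no such pairs.

Methods for existing datasets compare nearby runs instead. They use partitions (Plischke et al. 2013; Borgonovo et al. 2016), nearest neighbors (Devroye et al. 2018), ranks (Gamboa et al. 2022), kernels (Da Veiga et al. 2023), or influence functions (Dette and Han 2026). Their error bounds rest on regularity assumptions. For partitions, the difficulty appears as the choice of the number of bins (Antoniano-Villalobos et al. 2020). Zhang and Chen (2025) split the bias into a positive sampling term and a negative term that measures the variation of the conditional mean inside the bins. They bound the latter under a Lipschitz condition and fit it by bootstrapping. This leaves a basic question: can the dataset itself establish that the bins are fine enough?

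The closest answer we know is the floodgate interval of Aufiero and Janson (2022), which builds on Zhang and Janson (2020) and sharpens a bound of Panin (2021). It is asymptotically valid for any fixed surrogate. Its length is of the order of the surrogate's mean squared error plus $n^{-1/2}$. For a model with $p$ inputs and smoothness $s$, a surrogate learned from the dataset therefore gives $n^{-2s/p}+n^{-1/2}$. We find the optimal length, which is smaller by a power of $n$ for every $s$ and $p$, and we attain it with finite-sample coverage. The bias is certified by the *other* inputs, which the usual estimators discard. Without them, no informative upper confidence bound exists.

Several ingredients have precedents. Estimating quadratic functionals by U-statistics, and the exponent $4s/(4s+k)$ in dimension $k$, go back to Bickel and Ritov (1988) and Laurent (1996). The rate $n^{-1/2-s/p}$ and its lower-bound argument come from Bakhvalov (1959). Our surrogate follows the local fitting idea of Krieg and Sonnleitner (2024). Robins and van der Vaart (2006) obtain confidence sets by estimating an error on held-out data, and Lee and Barber (2021) show that repeated covariate values permit distribution-free inference up to support size $n^2$. Close pairs, with and without local corrections, are used to estimate noise variances under smoothness assumptions (Shen et al. 2020; Dobriban et al. 2026; Aronow and Lopatto 2026). What is new here is a multiscale bias bound that needs no smoothness, the resulting adaptive interval, and the lower bound for certification.

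Section 2 describes the partition-based method. Section 3 states the main results. Section 4 constructs the interval and selects the number of bins. Section 5 compares rates, and Section 6 concludes. The appendices contain the proofs.

## 2 PARTITION-BASED METHOD FOR SOBOL' INDEX INFERENCE

Let $\mathscr Y=f(\mathbf X)$, where $\mathbf X$ is uniform on $[0,1)^p$ and $p\ge2$. Fix a group of $k$ inputs with $1\le k\le p-1$, labeled $\mathbf u=\{1,\dots,k\}$. Write $\|z\|$ for the $L^2$ norm of a function $z$, and let $z_{\mathbf u}:=\mathbb E(z(\mathbf X)\mid\mathbf X_{\mathbf u})$. The Sobol' index is

$$S^{\mathbf u}=\frac{g-\mu_1^2}{\mu_2-\mu_1^2},\qquad g:=\|f_{\mathbf u}\|^2,\quad \mu_1:=\int f,\quad \mu_2:=\|f\|^2 .$$

First-order indices have $k=1$. The total index of $X_p$ is $1-S^{\mathbf u}$ with $k=p-1$. The dataset is $\mathscr D=\{(\mathbf X_i,\mathscr Y_i)\}_{i=1}^n$.

Let $h_j:=2^{-j}$. The *cubes* of level $j$ are the $2^{jp}$ dyadic cubes of side $h_j$. The *bins* of level $j$ are the $H=2^{jk}$ sets obtained by dividing only the coordinates in $\mathbf u$ in this way. A *polynomial* has degree at most $p$ in each variable.

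Let $P_j$ be the orthogonal projection onto functions that are polynomial on each cube. Let $P_j^{\mathbf u}$ be the projection onto functions that are polynomial in $\mathbf x_{\mathbf u}$ on each bin. A partition-based estimator targets $g_j:=\|P_j^{\mathbf u}f\|^2$; Zhang and Chen (2025) use constants in place of polynomials. Since $P_j$ is a tensor product of projections that preserve constants, $(P_jz)_{\mathbf u}=P_j^{\mathbf u}z$. Hence

$$0\le g-g_j=\|(f-P_jf)_{\mathbf u}\|^2\le D_j:=\|f-P_jf\|^2 . \tag{1}$$

Both $g_j$ and $D_j$ can be expressed through pairs of points. Let $\lambda_j$ be the law of $(\mathbf X,\mathbf X')$ when $\mathbf X'$ is uniform on the level-$j$ cube containing $\mathbf X$. Define $\lambda_j^{\mathbf u}$ in the same way with bins, and write $\lambda[z]$ for an expectation under $\lambda$. Expansion in Legendre polynomials gives a symmetric kernel $K_j$ such that $P_jz(\mathbf X)=\mathbb E(K_j(\mathbf X,\mathbf X')z(\mathbf X')\mid\mathbf X)$, and an analogous kernel $K_j^{\mathbf u}$. Both are bounded by $\bar K:=(p+1)^{2p}$.

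Suppose that a surrogate $\widehat f$ satisfies $P_j\widehat f=\widehat f$. Put $r:=f-\widehat f$ and $\Delta(\mathbf x,\mathbf x'):=|r(\mathbf x)-r(\mathbf x')|$. Because $D_j=\|r\|^2-\langle r,P_jr\rangle$ and $P_j1=1$,

$$D_j=\tfrac12\lambda_j[\Delta^2K_j],\qquad g_j=\|\widehat f_{\mathbf u}\|^2+2\int\widehat f_{\mathbf u}\,r+\lambda_j^{\mathbf u}\big[r(\mathbf x)r(\mathbf x')K_j^{\mathbf u}\big]. \tag{2}$$

We estimate these terms from blocks of $m\ge2$ observations. Let $\bar U[z]$ denote a sample mean. For a partition into $N$ equiprobable cells and a symmetric function $z$, let

$$U[z]:=N\binom m2^{-1}\sum_{i<i'}z(\mathbf X_i,\mathbf X_{i'})\,\mathbf 1\{\mathbf X_i,\mathbf X_{i'}\text{ share a cell}\}.$$

We write $U_j$ for cubes and $U_j^{\mathbf u}$ for bins. Each of the three statistics satisfies, for its own law $\lambda$,

$$\mathbb E\,U[z]=\lambda[z],\qquad \operatorname{Var}(U[z])\le\varepsilon\,\lambda[z^2]. \tag{3}$$

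For $\bar U$, the law is uniform and $\varepsilon=1/m$. For pairs, Hoeffding's variance formula gives $\varepsilon=4(N/m^2+1/m)$, since the kernel has second moment $N\lambda[z^2]$ and its conditional mean has second moment at most $\lambda[z^2]$. We denote these values by $\varepsilon_j$ and $\varepsilon_j^{\mathbf u}$.

## 3 THEORETICAL ANALYSIS OF MODEL-FREE INTERVALS

This section identifies the shortest length that a valid interval can have. We use three assumptions.

**Assumption 1** The vectors $\mathbf X_i$ are independent and uniform on $[0,1)^p$, and $\mathscr Y_i=f(\mathbf X_i)$.

**Assumption 2** The function $f$ is Borel measurable, $|f|\le1$, and $\operatorname{Var}(\mathscr Y)>0$.

**Assumption 3** For some $s,L,v>0$, the derivatives of $f$ up to order $\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Moreover, $\operatorname{Var}(\mathscr Y)\ge v$.

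Distances are measured in the maximum norm. Let $\mathscr F$ be the class defined by Assumption 2, and let $\mathscr F(s,L,v)$ be its subclass satisfying Assumption 3. Independent inputs with other known continuous laws, and other known output bounds, reduce to this setting by transformation. Assumption 3 is used only to evaluate length.

We call an interval $I$ *model-free at level $1-\alpha$* if $\mathbb P_f(S^{\mathbf u}(f)\in I)\ge1-\alpha$ for every $f\in\mathscr F$. Any estimator with an error bound valid on $\mathscr F$ defines such an interval. We first show that the usual data reduction makes the interval uninformative from above.

**Proposition 1** Under Assumption 1, suppose that a model-free interval $I$ depends only on $\{(\mathbf X_{\mathbf u,i},\mathscr Y_i)\}_{i=1}^n$. Then $\mathbb P_f(1\in I)\ge1-\alpha$ for every $f\in\mathscr F$.

The proof, in Appendix A.1, is in the spirit of Barber (2020) and Zhang and Janson (2020). The result covers every bin selection rule and every bootstrap that uses only these columns.

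The full dataset permits much more. With $t:=\max(s-1,0)$, define

$$\nu(s):=\frac2p\min\left\{\frac{p+2t}{p+4t},\ \frac{p+2s}{k+4s}\right\},\qquad \gamma(s):=2s\,\nu(s),\qquad \kappa(s):=\min\left\{\gamma(s),\ \frac12+\frac sp,\ 1\right\}. \tag{4}$$

The function $\nu$ is Lipschitz and nonincreasing, with $1/p<\nu\le2/p$. Both branches of $\gamma$ are strictly increasing. For the first branch and $s>1$, this holds because the logarithmic derivative is $1/s-2p/((p+2t)(p+4t))>0$.

**Theorem 1** Under Assumption 1, let $\alpha\in(0,1)$ and $n\ge8$. The interval $I_n$ of Algorithm 1, which does not use $s$, $L$, or $v$, has the following properties.

(a) It is model-free at level $1-\alpha$.

(b) For every $f\in\mathscr F$, its length $|I_n|$ tends to zero in probability.

(c) For all $s,L,v,\beta>0$, there is a constant $C$, independent of $n$, such that

$$\sup_{f\in\mathscr F(s,L,v)}\mathbb P_f\big(|I_n|>Cn^{-\kappa(s)}\big)\le\beta .$$

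**Theorem 2** Under Assumption 1, let $s>0$, $L\ge2$, $0<v\le1/25$, and $0<\beta<1-2\alpha$. There is $c>0$ such that, for all large $n$, every model-free interval $I$ at level $1-\alpha$ satisfies

$$\sup_{f\in\mathscr F(s,L,v)}\mathbb P_f\big(|I|\ge cn^{-\kappa(s)}\big)\ge\beta .$$

Theorems 1 and 2 are proved in Appendices B.3 and A.2, respectively. Three comments are in order.

First, Theorem 2 allows the interval to be designed for the given $s$. Adaptation to unknown smoothness therefore costs only a constant factor.

Second, the exponent $\gamma$ balances three errors. At bin width $h$, and with $\rho\asymp n^{-1/p}$ denoting the spacing of the data, they are

$$h^{2s},\qquad \frac{h^{2s}(\rho/h)^{2t}}{nh^{p/2}},\qquad \frac{\rho^{2s}}{nh^{k/2}} .$$

These are the bias bound $D_j$, the error in measuring $D_j$, and the error of the pair statistic for $g_j$. The width $h=n^{-\nu(s)}$ is the smallest for which the last two do not exceed the first. It is much smaller than $\rho$, so the data certify regularity at scales where they cannot reconstruct the model.

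Third, the second fraction in (4) can determine $\kappa$ only if $(p-k)/2<s<k/4$. For $k\le2p/3$, the optimal length thus does not depend on the order of the index. Lengths below $n^{-1/2}$ are possible because the model is deterministic and the input law is known.

**Corollary 1** Let $k=1$, with $L$, $v$, and $\alpha$ as in Theorem 2. Model-free intervals of length $\mathscr O_{\mathbb P}(n^{-1/2})$, uniformly over $\mathscr F(s,L,v)$, exist if and only if

$$s\ge\begin{cases}p/8,& p\le8,\\[2pt] \big(\sqrt{(p-4)(5p-4)}-(p-4)\big)/8,& p>8.\end{cases}$$

Indeed, this is the condition for the first branch of $\gamma$ to be at least $1/2$. It implies $s\ge1/4$, and then the second branch is also at least $1/2$.

For a Lipschitz model, a first-order index can be *estimated* to accuracy $\epsilon$ from $\mathscr O(\epsilon^{-2})$ runs in any dimension (Zhang and Chen 2025). For $p>8$, *certifying* that accuracy takes order $\epsilon^{-p/4}$ runs.

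## 4 A DATA-DRIVEN APPROACH FOR CERTIFYING THE NUMBER OF BINS

This section constructs $I_n$. Split $\mathscr D$ into four blocks of size $m=\lfloor n/4\rfloor$, and put

$$a:=\alpha/14,\qquad \rho:=m^{-1/p},\qquad j_0:=\lceil p^{-1}\log_2m\rceil,\qquad J_0:=\lceil 2p^{-1}\log_2m\rceil,\qquad N_j:=m^2h_j^p .$$

For $j_0\le j\le J_0$, we have $\varepsilon_j\le8/N_j$ and $N_j\ge2^{-p}$. For a statistic satisfying (3) and a function with a known bound $|z|\le b$, define the observable radius

$$e[z]:=\big(2\varepsilon\,U[z^2]/a\big)^{1/2}+b\varepsilon/a .$$

**Block 1: the surrogate.** Call a dyadic cube *filled* if each of its $(4p^3)^p$ congruent subcubes contains a point of block 1. For each cube $Q$ of level $j_0$, find the smallest filled dyadic cube $Q^*\supseteq Q$. On $Q$, let $\widehat f$ be the polynomial that minimizes the largest error at the block-1 points in $Q^*$. Break ties by the smallest Euclidean norm of the coefficients. If no $Q^*$ exists, set $\widehat f=0$ on $Q$. Then $P_j\widehat f=\widehat f$ for $j\ge j_0$. Lemma 3 in Appendix B.1 shows that $|\widehat f|\le4$, so $|r|\le5$.

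**Block 2: observed ranges.** Let $T$ be the largest value of $|r|$ in block 2. For $j\ge j_0$, let $M_j$ be the largest value of $\Delta$ over pairs in block 2 that share a level-$j$ cube, or zero if there is no such pair. Set $M_{j_0-1}:=T$.

**Block 3: the bias bound.** Let $z_j:=\frac12\min(\Delta^2,4M_j^2)K_j$, which is bounded by $2\bar KM_j^2$. Using block 3, compute

$$\widehat D_j:=U_j[z_j]+e[z_j]+\frac{4\bar K}{a}\sum_{l=j_0}^{j}(j-l+1)^2\varepsilon_lM_{l-1}^2 . \tag{5}$$

The sum accounts for large increments that the few pairs at level $j$ may have missed. Such increments would also appear at coarser levels, where pairs are more numerous.

**Proposition 2** Under Assumptions 1 and 2, for each fixed $j_0\le j\le J_0$,

$$\mathbb P\big(D_j\le\widehat D_j+100\bar K/(am)\big)\ge1-5a . \tag{6}$$

If Assumption 3 also holds with $s<p/2$, then

$$\mathbb E|\widehat D_j|\le C\big(h_j^{2s}+\omega_j^2N_j^{-1/2}\big),\qquad \omega_j:=h_j^{s-t}\rho^{t}, \tag{7}$$

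where $C$ depends only on $p$, $s$, $L$, and $\alpha$.

The proof is in Appendix B.2. To choose the level, define, for integers $0\le i\le(p/2)\log m$,

$$s_i:=i/\log m,\qquad J_i:=\lceil\nu(s_i)\log_2m\rceil,\qquad b_i:=m^{-\gamma(s_i)} .$$

We check $\widehat D_{J_i}\le b_i$ for $i=1,2,\dots$ and stop at the first failure. Let $\widehat J$ and $\widehat b$ correspond to the last accepted index, with $i=0$ always accepted. Testing in a fixed order avoids a multiplicity correction, as in Hsu and Berger (1999).

**Block 4: the interval.** Let $r_T$ be $r$ clipped to $[-T,T]$, and put

$$w_1:=r,\qquad w_2:=f^2-\widehat f^{\,2},\qquad w_3:=2\widehat f_{\mathbf u}r,\qquad w_4:=r_T(\mathbf x)r_T(\mathbf x')K^{\mathbf u}_{\widehat J}.$$

These functions are known at the data points and are bounded by $5$, $16$, $40$, and $\bar KT^2$. Using block 4, compute

$$\widehat\mu_1:=\int\widehat f+\bar U[w_1],\qquad \widehat\mu_2:=\|\widehat f\|^2+\bar U[w_2],\qquad \widehat g:=\|\widehat f_{\mathbf u}\|^2+\bar U[w_3]+U^{\mathbf u}_{\widehat J}[w_4],$$

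and clip $\widehat\mu_1$ to $[-1,1]$. Finally, set

$$W:=\widehat b+\frac{150\bar K}{am}+2e[w_1]+e[w_2]+e[w_3]+e[w_4],$$

$$I_n:=\big\{S\in[0,1]:\ |\widehat g-\widehat\mu_1^2-S(\widehat\mu_2-\widehat\mu_1^2)|\le W\big\}. \tag{8}$$

**Algorithm 1** Certified choice of the number of bins

*Input:* dataset $\mathscr D$, group $\mathbf u$, level $1-\alpha$. *Output:* number of bins $\widehat H$ and interval $I_n$.

1. Fit $\widehat f$ on block 1. Compute $T$ and the $M_j$ on block 2.
2. Compute $\widehat D_j$ by (5) on block 3, and set $i=0$.
3. While $i+1\le(p/2)\log m$ and $\widehat D_{J_{i+1}}\le b_{i+1}$, increase $i$ by one.
4. Set $\widehat J=J_i$, $\widehat b=b_i$, and $\widehat H=2^{k\widehat J}$.
5. Compute $I_n$ by (8) on block 4.

## 5 COMPARISON OF RATES

Table 1 compares $\kappa(s)$ with the exponent $\min(2s/p,1/2)$. The latter results from inserting the optimal worst-case surrogate error into Theorem 2.4 of Aufiero and Janson (2022). Since $\nu(s)>1/p$, the exponent $\kappa(s)$ is always strictly larger.

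Table 1: Exact exponents of $1/n$ in the interval length. Larger is better.

| $p$ | $s$ | Floodgate | Algorithm 1, first-order index | Algorithm 1, total index |
|---|---|---|---|---|
| 3 | 1 | 1/2 | 5/6 | 5/6 |
| 8 | 1 | 1/4 | 1/2 | 5/11 |
| 12 | 1 | 1/6 | 1/3 | 14/45 |
| 12 | 2 | 1/3 | 7/12 | 32/57 |
| 12 | 6 | 1/2 | 1 | 1 |

This comparison concerns rates only. Our constants are conservative and grow rapidly with $p$, and we report no simulations. Floodgate also accommodates dependent inputs and, asymptotically, unbounded outputs.

## 6 CONCLUSION

The within-bin bias of a partition-based estimator can be bounded from the dataset alone, provided that all inputs are used. The resulting interval is valid for every bounded model and has length of optimal order on all Hölder classes at once. The lower bound shows that the input dimension limits the certification of first-order indices, even where it does not affect their root-$n$ estimation. Practical constants and unknown input distributions remain to be studied.

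## A PROOFS IN SECTION 3

### A.1 Proof of Proposition 1

Divide the range of $x_1$ into $N$ equal intervals, and let $\iota(x_1)$ index the one containing $x_1$. Draw $\mathbf Z_1,\dots,\mathbf Z_N$ independently and uniformly from $[0,1)^{p-k}$. Put $f_N(\mathbf x):=f(\mathbf x_{\mathbf u},\mathbf Z_{\iota(x_1)})$.

The integrals of $f_N$ and $f_N^2$ have means $\mu_1$ and $\mu_2$ and variances at most $1/N$. With probability tending to one, $f_N$ therefore belongs to $\mathscr F$, and then $S^{\mathbf u}(f_N)=1$. If the $n$ first coordinates fall in distinct intervals, the reduced dataset has the same conditional law under the random model $f_N$ as under $f$. This event fails with probability at most $n^2/N$. Apply the coverage property to $f_N$ and let $N\to\infty$. □

### A.2 Proof of Theorem 2

Let $\mathsf H^2$ denote the squared Hellinger distance, which is at most 2. It is jointly convex and subadditive over independent components, and $\mathsf H$ dominates total variation. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\int\chi^4=1$.

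**Lemma 1** Let $\zeta\in\mathbb R^d$ have independent coordinates with density $\chi^4$. Let $Z$ and $Z'$ be centered random vectors, independent of $\zeta$, with norms at most $\tau$. Then $\mathsf H^2(\zeta+Z,\zeta+Z')\le C_d\tau^4$.

*Proof.* We may assume $\tau\le1$ and, by the triangle inequality, $Z'=0$. The density of $\zeta$ is $\Psi^4$, where $\Psi$ is smooth and compactly supported. The density of $\zeta+Z$ is $\phi(y)=\mathbb E\,\Psi^4(y-Z)$. The second derivatives of $\Psi^4$ are bounded by $C\Psi^2$. Taylor's formula and $\mathbb EZ=0$ give

$$|\phi-\Psi^4|\le C\tau^2(|\Psi|+\tau)^2 .$$

Where $|\Psi|\ge\tau$, use $|\sqrt\phi-\Psi^2|\le|\phi-\Psi^4|/\Psi^2$. Elsewhere, use $|\sqrt\phi-\Psi^2|\le|\phi-\Psi^4|^{1/2}$. Both give the bound $C\tau^2$, and both densities vanish outside a fixed bounded set. □

**Step 1: reduction to two priors.** Fix $0<\eta<1/16$ with $3\eta<1-2\alpha-\beta$. Suppose that priors $\pi_0$ on $\mathscr F(s,L,v)$ and $\pi_1$ on $\mathscr F$ give laws of $\mathscr D$ within total variation distance $\eta$. Suppose also that, for some $S_0$ and $\delta>0$,

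$$\pi_0(S^{\mathbf u}\le S_0)\ge1-\eta,\qquad \pi_1(S^{\mathbf u}\ge S_0+\delta)\ge1-\eta .$$

Under $\pi_0$, the interval meets $(-\infty,S_0]$ with probability at least $1-\alpha-\eta$. It meets $[S_0+\delta,\infty)$ with probability at least $1-\alpha-2\eta$. Hence $|I|\ge\delta$ with probability greater than $\beta$. It suffices to construct such priors with $\delta\asymp n^{-\kappa(s)}$.

Let $f_0(\mathbf x):=(x_1+x_p-1)/2$. It has Hölder constant at most 1, variance $1/24$, and index $1/2$. The $L^2$ gradient of $S^{\mathbf u}$ at $f$ is

$$2\big\{f_{\mathbf u}-\mu_1-S^{\mathbf u}(f)(f-\mu_1)\big\}/\operatorname{Var}(f).$$

It is continuous in $f$ for the supremum norm and equals $12(x_1-x_p)$ at $f_0$. We can therefore choose $c_0\in(0,1/2)$ with the following properties on $\mathscr N:=\{f:\|f-f_0\|_\infty\le c_0\}$. The variance is at least $1/25$, the gradient is bounded, and the gradient is at least 1 on $\Omega:=\{x_1\ge3/4,\ x_p<1/4\}$. For $f,f'\in\mathscr N$,

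$$|S^{\mathbf u}(f')-S^{\mathbf u}(f)|\le C\int|f'-f|, \tag{9}$$

$$S^{\mathbf u}(f')-S^{\mathbf u}(f)\ge\int(f'-f)\quad\text{if }f'-f\ge0\text{ vanishes outside }\Omega. \tag{10}$$

Fix a nonzero smooth function $0\le\psi\le1$ supported in $(0,1)$. Let $\psi_Q$ be its $p$-fold tensor product rescaled to a cube $Q$. Let $\psi_B(\mathbf x_{\mathbf u})$ be the $k$-fold version for a bin $B$. Sums of rescaled smooth functions of width $h$, with bounded coefficients and bounded overlap, have Hölder constant $\mathscr O(h^{-s})$. Thus, for a small enough constant $c_1$, all priors below are supported in $\mathscr N$, and $\pi_0$ is supported in $\mathscr F(s,L,v)$.

**Step 2: the rate $n^{-1}$.** Compare $f_0$ with $f_0+c_0\mathbf 1_E$, where $E\subset\Omega$ has volume $\eta/n$. The total variation distance is at most $\eta$, and (10) gives $\delta=c_0\eta/n$.

**Step 3: the rate $n^{-1/2-s/p}$.** Take a dyadic $h$ with $\theta/2<hn^{1/p}\le\theta$. Let $f=f_0+c_1h^s\sum_Q\xi_Q\psi_Q$, summed over cubes of side $h$ in $\Omega$. The $\xi_Q$ are independent signs, with mean 0 under $\pi_0$ and mean $\eta/\sqrt n$ under $\pi_1$.

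Given the inputs, the data depend on at most $n$ signs. The chi-square divergence is therefore at most $(1+\eta^2/n)^n-1$, and the total variation distance is at most $\eta$.

By monotone coupling and (10), the two means of $S^{\mathbf u}$ differ by at least $c\eta h^sn^{-1/2}$. By (9) and the Efron–Stein inequality, both standard deviations are at most $Ch^{s+p/2}\le C\theta^{p/2}h^sn^{-1/2}$. For a small fixed $\theta$, Chebyshev's inequality gives $\delta\asymp n^{-1/2-s/p}$.

**Step 4: priors for the rate $n^{-\gamma(s)}$.** It remains to treat $\gamma(s)<\min(1/2+s/p,1)$. Both fractions in (4) are at least $(p+2s)/(p+4s)$, so this condition forces $s<p/4$. Fix $\sigma\in(s,p/4)$. In the rest of this proof, $\rho$ and $h$ are dyadic numbers with

$$1/2<\rho\, n^{1/p}\le1,\qquad \theta/2<h\,n^{\nu(s)}\le\theta ,$$

where $\theta$ is a small constant. Note that $h/\rho\to0$.

We first build a smooth random function that masks the information in close pairs. Let $\varphi$ be smooth, equal to 1 on $[-1/2,1/2]^p$, and supported in $[-1,1]^p$. For a dyadic cube $Q$ with center $\mathbf c_Q$ and side $h_Q$, put $\mathbf y_Q:=(\mathbf x-\mathbf c_Q)/h_Q$. Define

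$$G(\mathbf x):=\sum_{Q:\,h_Q\le\rho}A_Q\,\varphi(\mathbf y_Q)\Big(\zeta_{Q,0}+\sum_{l=1}^p\zeta_{Q,l}\,y_{Q,l}\Big),\qquad A_Q:=c_1\rho^s(h_Q/\rho)^\sigma,$$

where the $\zeta_{Q,l}$ are independent with density $\chi^4$. Since $\sigma>s$, the Hölder constants of the levels sum to $\mathscr O(c_1)$.

Under $\pi_b$, $b\in\{0,1\}$, let $f=f_0+G+F_b$. To define $F_b$, put $A:=c_1h^s$ and use independent fair signs $\xi$, independent of $G$.

*Case I: the first fraction attains the minimum in (4).* With sums over cubes of side $h$, let

$$F_0:=A\sum_Q\xi_Q\psi_Q,\qquad F_1:=A\,\xi_{\iota(x_1)}\sum_Q\psi_Q,$$

where $\iota(x_1)$ indexes a partition into $n^3$ equal intervals.

*Case II: the second fraction is smaller.* Then $\gamma(s)<1/2+s/p$ gives $s<k/4$. With sums over bins of side $h$, let

$$F_b:=A\sum_B\xi_B\psi_B(\mathbf x_{\mathbf u})\big\{\psi(3x_p)+(2b-1)\psi(3x_p-2)\big\}.$$

**Step 5: separation of the indices.** In both cases, $\|F_0\|^2=\|F_1\|^2=c_2A^2$ and $\|(F_1)_{\mathbf u}\|^2=c_3A^2$ for constants $c_2,c_3>0$. Also, $\mathbb E\|(F_0)_{\mathbf u}\|^2$ is at most $A^2h^{p-k}$ in Case I and is zero in Case II.

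Let $z$ be uniformly bounded and independent of the signs. Then $\int zF_b$ is centered. Its variance is at most $CA^2\max(h^p,n^{-3})$ in Case I and $CA^2h^k$ in Case II. These bounds are $o(A^4)$, because $s<p/4$, $\gamma(s)<1$, and, in Case II, $s<k/4$. Expanding the numerator and denominator of the index, all terms linear in $F_b$ are thus $o_{\mathbb P}(A^2)$. Since $G$ and $F_b$ tend to zero uniformly,

$$S^{\mathbf u}(f_0+G+F_b)=S^{\mathbf u}(f_0+G)+24(bc_3-c_2/2)A^2+o_{\mathbb P}(A^2).$$

By (9) and the Efron–Stein inequality,

$$\operatorname{Var}\big(S^{\mathbf u}(f_0+G)\big)\le C\sum_QA_Q^2h_Q^{2p}\le C\rho^{2s+p}=o(A^4).$$

The separation in Step 1 therefore holds with $\delta=12c_3A^2\asymp n^{-\gamma(s)}$.

**Step 6: closeness of the data laws in Case I.** With probability $1-o(1)$, the indices $\iota$ of the data points are distinct. On this event, the points receive independent signs under $\pi_1$. The only difference under $\pi_0$ is that points in the same cube of side $h$ share a sign. If $s\le1$, such a pair exists with probability at most $n^2h^p\le\theta^p$, and we are done.

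Suppose $s>1$, so that $p>4$. For a pair $e=\{i,i'\}$, $i<i'$, in a common cube of side $h$, let $d_e$ be the distance between its points. Let $R_e$ be the minimum of $\rho$ and the distance from $\mathbf X_i$ to the data points outside $e$. Put

$$\tau_e:=(h/\rho)^{s-1}(\rho/R_e)^{\sigma-1}(h/d_e).$$

We claim that, given the inputs, the two output laws satisfy $\mathsf H^2\le C\sum_e\tau_e^4$. If some $R_e\le8h$, then $\tau_e\ge8^{1-\sigma}$ and the claim is trivial.

Otherwise the pairs are disjoint. Each lies in a dyadic cube $Q_e$ with side in $(R_e/8,R_e/4]$, and $\varphi(\mathbf y_{Q_e})$ vanishes at every other data point. Let $l$ be a coordinate in which the distance $d_e$ is attained. Condition on all coefficients of $G$ except the vectors $\zeta_e:=(\zeta_{Q_e,0},\zeta_{Q_e,l})$.

The outputs of the different pairs and of the unpaired points are now independent. Each unpaired output has the same law under both priors. The output vector of $e$ is a known vector plus $\Gamma_e\zeta_e$ plus the two values of $F_b$, where

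$$\Gamma_e=A_{Q_e}\begin{pmatrix}1&y\\1&y'\end{pmatrix},\qquad |y|,|y'|\le\tfrac12,\qquad |y-y'|=d_e/h_{Q_e}.$$

After multiplication by $\Gamma_e^{-1}$, the contribution of $F_b$ is centered and has norm at most $CAh_{Q_e}/(A_{Q_e}d_e)\le C\tau_e$. Lemma 1, subadditivity, and convexity prove the claim.

Given that a pair shares a cube, $\mathbb P(d_e<hx)\le(2x)^p$. Given both of its points, $\mathbb P(R_e<\rho x)\le(2x)^p$ for $x\le1$. Since $4<p$ and $4(\sigma-1)<p$,

$$\mathbb E\sum_e\tau_e^4\le Cn^2h^p(h/\rho)^{4(s-1)}\le C\theta^{p+4(s-1)} .$$

The inputs have the same law under both priors. A small $\theta$ therefore makes the total variation distance at most $\eta$ for large $n$.

**Step 7: closeness of the data laws in Case II.** Here $k\nu(s)>1$. For a large fixed integer $d_0$, some bin contains more than $d_0$ points with probability at most $n(nh^k)^{d_0}=o(1)$. We exclude this event.

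Call a bin *mixed* if it contains a point with $x_p<1/3$ and a point with $x_p>2/3$. In every other bin, the values of $F_0$ and $F_1$ have the same law, by symmetry of $\xi_B$.

For a point $i$ in a mixed bin, let $R_i$ be the minimum of $\rho$ and its nearest-neighbor distance. Choose the dyadic cube $Q_i\ni\mathbf X_i$ with side in $(R_i/8,R_i/4]$. Condition on all coefficients of $G$ except the $\zeta_{Q_i,0}$. Each remaining coefficient affects one output, and different bins are independent. Lemma 1, in dimension at most $d_0$, gives

$$\mathsf H^2\le C\sum_{i\text{ in a mixed bin}}(h/\rho)^{4s}(\rho/R_i)^{4\sigma}.$$

Each such $i$ shares its bin with a point $i'$ at distance at least $1/6$. For $\rho<1/6$, that point does not affect $R_i$. Sum over ordered pairs $(i,i')$, condition on their positions, and use $\mathbb P(R_i<\rho x)\le(2x)^p$ and $4\sigma<p$. The expected bound is at most

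$$Cn^2h^k(h/\rho)^{4s}\le C\theta^{k+4s}.$$

A small $\theta$ completes the proof. □

## B PROOFS FOR THE INTERVAL IN SECTION 4

### B.1 Two Lemmas

**Lemma 2** Let $U$ satisfy (3), and let $a\in(0,1)$ be arbitrary.

(a) If $|z|\le b$, then $|U[z]-\lambda[z]|\le e[z]$ with probability at least $1-2a$.

(b) Let $z\ge0$ be bounded. Let $M$ be its largest value over the points or pairs entering $U$, or zero if there are none. Then $\lambda(z>M)\le\varepsilon/a$ with probability at least $1-a$.

*Proof.* (a) By Chebyshev's inequality, with probability at least $1-2a$,

$$|U[z]-\lambda[z]|\le(\varepsilon\lambda[z^2]/a)^{1/2},\qquad \lambda[z^2]\le U[z^2]+(\varepsilon b^2\lambda[z^2]/a)^{1/2}.$$

The second inequality implies $\lambda[z^2]\le2U[z^2]+\varepsilon b^2/a$. Substitute this into the first.

(b) The claim is trivial if $\lambda(z>0)\le\varepsilon/a$. Otherwise, let $x>0$ be the smallest number with $\lambda(z>x)\le\varepsilon/a$. Then $\lambda(z\ge x)\ge\varepsilon/a$. Failure requires $M<x$, that is, $U[\mathbf 1\{z\ge x\}]=0$. By Chebyshev's inequality, this has probability at most $\varepsilon/\lambda(z\ge x)\le a$. □

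**Lemma 3** Under Assumptions 1 and 2, $|\widehat f|\le4$. If Assumption 3 holds with $s\le p/2$, then for every $q\ge1$ and $j\ge j_0$,

$$\mathbb E\int|r|^q\le C_q\rho^{sq},\qquad \mathbb E\,\lambda_j[\Delta^q]\le C_q\omega_j^q,\qquad D_j\le Ch_j^{2s}.$$

*Proof.* On a cube of side $\ell$, Markov's polynomial inequality bounds each partial derivative of a polynomial by $2p^2/\ell$ times its supremum norm. On a filled cube, the supremum norm is therefore at most twice the largest absolute value at the data points. The fitted polynomial has error at most 1 at those points, because the zero polynomial does. Hence $|\widehat f|\le4$.

Now let Assumption 3 hold. Fix a cube $Q$ of level $j_0$. Let $\ell$ be the side of $Q^*$, and let $\Theta$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at the center of $Q^*$. Then $|f-\Theta|\le C\ell^s$ on $Q^*$. The fit is at least as good as $\Theta$ at the data points. By the preceding paragraph, $|\widehat f-\Theta|\le C\ell^s$ and $|\nabla(\widehat f-\Theta)|\le C\ell^{s-1}$ on $Q$. In particular, $|r|\le C\ell^s$.

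Consider two points in a level-$j$ subcube of $Q$. If $s>1$, then $|\nabla(f-\Theta)|\le C\ell^{s-1}$, so $\Delta\le C\ell^{s-1}h_j$. If $s\le1$, then $\Theta$ is constant, so $\Delta\le Lh_j^s+C\ell^{s-1}h_j\le Ch_j^s$. In both cases, $\Delta\le C\ell^th_j^{s-t}$. If $Q^*$ does not exist, the same bounds hold with $\ell:=2$.

For $0\le l\le j_0$, the event $\ell>h_l$ requires the level-$l$ ancestor of $Q$ to be unfilled. Its probability is at most $C\exp(-cmh_l^p)$. Thus all moments of $\ell/\rho$ are bounded, which proves the first two inequalities. The third follows from Taylor approximation on each cube. □

### B.2 Proof of Proposition 2

By (2),

$$|D_j-\lambda_j[z_j]|\le\tfrac12\bar K\,\lambda_j\big[\Delta^2\mathbf 1\{\Delta>2M_j\}\big]. \tag{11}$$

If $2M_j<\Delta\le2T=2M_{j_0-1}$, then $2M_l<\Delta\le2M_{l-1}$ for some $l\in[j_0,j]$. Since $\Delta\le10$,

$$\Delta^2\mathbf 1\{\Delta>2M_j\}\le\sum_{l=j_0}^j4M_{l-1}^2\mathbf 1\{\Delta>2M_l\}+100\cdot\mathbf 1\{\Delta>2T\}. \tag{12}$$

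Draw $(\mathbf X,\mathbf X')$ from $\lambda_j$, and draw $\mathbf X''$ uniformly from the level-$l$ cube containing them. Both $(\mathbf X,\mathbf X'')$ and $(\mathbf X',\mathbf X'')$ have law $\lambda_l$. The triangle inequality gives

$$\lambda_j(\Delta>2M_l)\le2\lambda_l(\Delta>M_l),\qquad \lambda_j(\Delta>2T)\le2\operatorname{vol}\{|r|>T\}. \tag{13}$$

Condition on block 1 and apply Lemma 2(b), with failure probability $a$ for $T$ and $a/(j-l+1)^2$ for $M_l$. With probability at least $1-3a$,

$$\operatorname{vol}\{|r|>T\}\le\frac1{am},\qquad \lambda_l(\Delta>M_l)\le\frac{(j-l+1)^2\varepsilon_l}{a}\quad(j_0\le l\le j).$$

Given blocks 1 and 2, Lemma 2(a) yields $\lambda_j[z_j]\le U_j[z_j]+e[z_j]$ with probability at least $1-2a$. Combining these bounds with (11)–(13) proves (6).

We turn to (7). Since Lemma 2(b) holds for every $a$, the expectation of $\lambda_j(\Delta>M_j)^{1/2}$ given block 1 is at most

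$$\int_0^\infty\min(1,\varepsilon_j/x^2)\,dx=2\varepsilon_j^{1/2}.$$

By (11), the Cauchy–Schwarz inequality, and Lemma 3, $\mathbb E|\lambda_j[z_j]|\le C(h_j^{2s}+\omega_j^2\varepsilon_j^{1/2})$. Since $|z_j|\le\bar K\Delta^2$, equation (3) and Lemma 3 also give

$$\mathbb E\big|U_j[z_j]-\lambda_j[z_j]\big|+\mathbb E\,e[z_j]\le C\omega_j^2\varepsilon_j^{1/2}+C\varepsilon_j\,\mathbb EM_j^2 .$$

It remains to bound the maxima. Choose $q\ge4$ with $p-2p/q-2s>0$. Bounding the $q$th power of a maximum by the sum of $q$th powers gives

$$\mathbb EM_l^2\le CN_l^{2/q}\omega_l^2\quad(l\ge j_0),\qquad \mathbb ET^2\le Cm^{2/q}\rho^{2s}\le CN_{j_0}^{2/q}\omega_{j_0}^2 .$$

Consequently, for $j_0\le l\le j$,

$$\varepsilon_l\,\mathbb E(M_l^2+M_{l-1}^2)\le C\omega_l^2N_l^{2/q-1}\le C\omega_j^2N_j^{2/q-1}\,2^{-(j-l)(p-2p/q-2s)}.$$

These terms are summable with the weights $(j-l+1)^2$. Finally, $N_j^{2/q-1}\le CN_j^{-1/2}$ because $N_j\ge2^{-p}$. □

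### B.3 Proof of Theorem 1

**(a) Coverage.** Call an index $i$ *false* if $D_{J_i}>b_i+100\bar K/(am)$. This property does not depend on the data. The index 0 is not false, since $D_{J_0}\le1=b_0$. If the algorithm ends at a false index, it has accepted the smallest false index. By (6), applied to that single level, this has probability at most $5a$. Outside this event, (1) gives

$$0\le g-g_{\widehat J}\le\widehat b+100\bar K/(am).$$

With probability at least $1-a$, we have $\operatorname{vol}\{|r|>T\}\le1/(am)$. In that case, for every $j$,

$$\big|\|P_j^{\mathbf u}r\|^2-\|P_j^{\mathbf u}r_T\|^2\big|=\big|\langle P_j^{\mathbf u}(r+r_T),\,r-r_T\rangle\big|\le50\bar K/(am).$$

Given blocks 1–3, the conclusion of Lemma 2(a) holds for all of $w_1,\dots,w_4$ with probability at least $1-8a$. Together with (2), these bounds give

$$|\widehat g-g|+|\widehat\mu_2-\mu_2|+2|\widehat\mu_1-\mu_1|\le W$$

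with probability at least $1-14a=1-\alpha$. At $S=S^{\mathbf u}$, the expression inside the absolute value in (8) equals

$$(\widehat g-g)-S(\widehat\mu_2-\mu_2)-(1-S)(\widehat\mu_1^2-\mu_1^2).$$

Its absolute value is at most $W$, so $S^{\mathbf u}\in I_n$.

For the remaining parts, note that $\widehat\mu_2-\widehat\mu_1^2=\operatorname{Var}(\mathscr Y)+\mathscr O_{\mathbb P}(m^{-1/2})$ uniformly over $\mathscr F$. Also, $|I_n|\le\min\{1,2W/|\widehat\mu_2-\widehat\mu_1^2|\}$. It therefore suffices to bound $W$. Since $k\le p-1$ and $\widehat J\le J_0$, we always have $\varepsilon^{\mathbf u}_{\widehat J}\le Cm^{-2/p}$.

**(b) Vanishing length.** The four radii in $W$ tend to zero in mean, because the $w_l$ are bounded. We must show that $\widehat b\to0$ in probability. We have $e^{-4i/p}\le b_i\le e^{-2i/p}$. For fixed $i$ and large $m$, also $\nu(s_i)=2/p$, so $J_i=J_0$. It thus suffices to show that $\mathbb E|\widehat D_{J_0}|\to0$.

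By (5) and $N_{J_0}\asymp1$,

$$\mathbb E|\widehat D_{J_0}|\le C\sum_{d=0}^{J_0-j_0+1}(d+1)^22^{-pd}\,\mathbb EM_{J_0-d}^2 .$$

Fix $d$ and put $j=J_0-d$. For large $m$, we have $\mathbb EM_j^2\le2^{pd}\,\mathbb E\lambda_j[\Delta^2]$. The mean squared increment of $f$ under $\lambda_j$ tends to zero by the martingale convergence theorem. The increments of $\widehat f$ are at most $Ch_j/h_{j_0}\to0$, by Markov's polynomial inequality. Hence $\mathbb EM_j^2\to0$. All $M_l$ are at most 10, so dominated convergence applies to the sum.

**(c) Rate.** Let $\bar s$ solve $\gamma(\bar s)=1$. Since $\gamma(s)>2s/p$, we have $\bar s<p/2$. Put $s_*:=\min(s,\bar s)$ and $s^\circ:=\min(s,p/2)$. Assumption 3 holds with each of these exponents, after enlarging $L$.

Consider an index with $s_i\le s_*$. Write $h=h_{J_i}\le\rho$ and $t_i=\max(s_i-1,0)$. Applying (7) with exponent $s_*$ gives

$$\mathbb E|\widehat D_{J_i}|\le C\rho^{2(s_*-s_i)}h^{2s_i}\Big(1+\frac{(\rho/h)^{2t_i}}{mh^{p/2}}\Big)\le C\rho^{2(s_*-s_i)}b_i .$$

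The last step uses $\nu(s_i)(p/2+2t_i)\le1+2t_i/p$, which is the first constraint in (4). For $x>0$, Markov's inequality and a geometric sum give

$$\mathbb P\big(\widehat D_{J_i}>b_i\text{ for some }i\text{ with }s_i\le s_*-x/\log m\big)\le Ce^{-2x/p}.$$

Fix $x$ so that this is at most $\beta/3$. On the complementary event $\mathscr E$, the selected index satisfies $s_i\ge s_*-(x+1)/\log m$. The functions $\gamma$ and $\nu$ are monotone and Lipschitz on $[0,p/2]$. Hence, on $\mathscr E$,

$$\widehat b\le Cm^{-\gamma(s_*)},\qquad \varepsilon^{\mathbf u}_{\widehat J}\le\varepsilon_*:=C\big(m^{k\nu(s_*)-2}+m^{-1}\big)\le Cm^{-2/p}.$$

Now apply Lemma 3 with exponent $s^\circ$. For $l\le3$, the bound $|w_l|\le8|r|$ gives

$$\mathbb E\,e[w_l]\le C\big(\rho^{s^\circ}m^{-1/2}+m^{-1}\big).$$

For $w_4$, we have $\lambda^{\mathbf u}_{\widehat J}[w_4^2]\le\bar K^2\int r^4$ and

$$\mathbb ET^2\le\Big(m\,\mathbb E\int|r|^{2p}\Big)^{1/p}\le Cm^{1/p}\rho^{2s^\circ}.$$

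The event $\mathscr E$ depends only on blocks 1–3, so

$$\mathbb E\big(e[w_4]\mathbf 1_{\mathscr E}\big)\le C\rho^{2s^\circ}\big(\varepsilon_*^{1/2}+m^{1/p}\varepsilon_*\big)\le C\rho^{2s^\circ}\varepsilon_*^{1/2}\le C\big(m^{-\gamma(s_*)}+\rho^{s^\circ}m^{-1/2}\big).$$

The last step uses $s^\circ\ge s_*$ and $\nu(s_*)(k/2+2s_*)\le1+2s_*/p$, which is the second constraint in (4).

Since $\gamma(s_*)=\min(\gamma(s),1)$, we conclude that $\mathbb E(W\mathbf 1_{\mathscr E})\le Cm^{-\kappa(s)}$. By Markov's inequality, $W\le C'm^{-\kappa(s)}$ with probability at least $1-2\beta/3$. For large $m$, we also have $\widehat\mu_2-\widehat\mu_1^2\ge v/2$ with probability at least $1-\beta/3$. This proves (c) for large $n$. The bound $|I_n|\le1$ covers the remaining values. □
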